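# Ergodicity of Non-smooth SGD at Every Small Step Size via Quasi-polynomial Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constant step-size SGD on finite sums of convex piecewise linear losses with $\ell_2$-regularization. The updates are discontinuous and the noise takes finitely many values, so neither contraction nor irreducibility applies. To our knowledge, it has been open whether the iterates have a limiting distribution, even for support vector machines. Under one non-degeneracy condition, we prove that two runs sharing their samples merge exponentially fast. Consequently, SGD has a unique stationary distribution, converges to it geometrically, and satisfies a central limit theorem. This holds for every step size below an explicit threshold, with no exceptional set and no injected noise. The proof rests on a cover showing that, for given samples, $L$ updates can visit the linear pieces in only $\exp(O(\log^3L))$ ways. We apply the result to support vector machines on arbitrary non-separable data and to regularized quantile regression.

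## 1 Introduction

Many learning problems take the form

$$\min_{\theta\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\ell_i(\theta)+\frac\lambda2\|\theta\|^2,$$

where $\lambda>0$ and each $\ell_i$ is a maximum of finitely many affine functions, such as a hinge or quantile loss. Stochastic gradient descent (SGD) with step size $\eta$ draws i.i.d. indices $i_t$ and computes

$$\theta_t=T_{i_t}(\theta_{t-1}):=(1-\eta\lambda)\theta_{t-1}-\eta g_{i_t}(\theta_{t-1}),\qquad g_i(\theta)\in\partial\ell_i(\theta).\tag{1}$$

The iterates form a Markov chain. Studies of its bias and confidence intervals for its averages both require that it converge to a stationary distribution.

There are two standard ways to prove such convergence. The first is *contraction*: for smooth strongly convex losses, two runs that share their samples approach each other [DDB20, WS04]. A subgradient step, however, can separate two arbitrarily close points by a distance of order $\eta$ [BFGT20]. The second is *irreducibility*. It tolerates non-smooth losses, but needs noise with a density component [YBVE21] or hypotheses placed directly on the chain [BHS22]. Sampling from a finite dataset provides no density.

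Beyond these settings, only special cases are understood. Smooth separable finite sums can be treated by monotonicity [SZ24]. For quantile regression, [ZHCX25] proves moment bounds, while its weak convergence theorem needs further conditions on the noise. The work [WLCW25] raises the stationarity problem for the quantile loss, solves it for a scalar quantile of rational level, and names regression as a further direction. In dynamical systems, deterministic piecewise contractions are known to be asymptotically periodic for *almost every* parameter in several families [NPR14, GP24]. Such statements do not apply to a prescribed dataset and step size.

We answer the question for (1) without excluding any small step size. The paper makes three contributions.

- **Quasi-polynomial covers.** For a fixed string of $L$ indices, all initializations together produce at most $\exp(O(\log^3L))$ sequences of linear pieces.
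- **Ergodicity of non-smooth SGD.** If the sampling noise can move the iterate across each kink, then two runs with common indices satisfy $\mathbb E\|\theta_t-\theta_t'\|\le C\rho^t$ for some $\rho<1$. A unique stationary distribution and a central limit theorem follow.
- **Guarantees for specific models.** For support vector machines, this holds on every non-separable dataset whenever $\eta<1/\lambda$ and $\eta\le1/(8\max_i\|x_i\|^2)$. We prove an analogous result for quantile regression.

**Notation and problem setup.** We write $[n]=\{1,\dots,n\}$ and assume $\gamma:=1-\eta\lambda\in(0,1)$. The indices may have any distribution $\pi$ with $p:=\min_i\pi_i>0$. For a string $\omega$ of indices, $\pi(\omega)$ is its probability and $T_\omega$ is the corresponding composition of updates.

Let all losses be $G$-Lipschitz, and let $\Theta$ be the closed ball of radius $R=2G/\lambda$ about the origin. Every map $\theta\mapsto\gamma\theta-\eta v$ with $\|v\|\le G$ preserves $\Theta$ and moves its points by at most $3\eta G$. Every run enters $\Theta$ within a time that depends only on $\|\theta_0\|$.

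The kinks of the losses lie in finitely many hyperplanes $\{u_j=0\}$, where $u_j(\theta)=\langle a_j,\theta\rangle-b_j$, $\|a_j\|=1$, $j\in[J]$ and $J\ge1$. Let $s(\theta)\in\{-,0,+\}^J$ list the signs of the $u_j(\theta)$. Ties are broken by any fixed rule under which $g_i(\theta)$ depends on $\theta$ only through $s(\theta)$. Positive constants $C,c$ may depend on the losses and on $\lambda,\eta,\pi$.

## 2 Main results

Section 2.1 bounds the number of ways in which SGD can visit the linear pieces. Section 2.2 uses this bound to show that the iterates are rarely close to a kink, and deduces ergodicity.

### 2.1 A quasi-polynomial cover of the sign sequences

**Definition 1.** A *word* of length $L$ consists of indices $i_1,\dots,i_L$ and sign vectors $s_0,\dots,s_{L-1}$. It is *feasible* if some $\theta_0\in\Theta$ produces $s(\theta_t)=s_t$ for all $t<L$ under these indices. A *policy* assigns a sign vector to every string of fewer than $L$ indices.

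A word determines $\theta_L$ up to an error $2R\gamma^L$. This is the localized cover of [PSE22], which has $(nP)^L$ elements when each loss has $P$ pieces. The factor $P^L$ is too large for our purposes. For deterministic conformal piecewise affine contractions, the number of feasible words is known to be $e^{o(L)}$ [KR06]. We need a stronger bound, in a form where each sign depends only on past indices.

**Lemma 2.1.** *For every $L\ge2$ there is a family $\mathcal S_L$ of at most $\exp(C\log^3L)$ policies with the following property. For all $\theta_0\in\Theta$ and $i_1,\dots,i_L$, some $\sigma\in\mathcal S_L$ satisfies $s(\theta_t)=\sigma(i_1,\dots,i_t)$ for all $t<L$.*

The proof uses halving [Lit88] and the conversion of mistake bounds into experts [BPS09]. Its counting step resembles Goemans' lemma on geometrically decreasing sums [Rad98].

*Proof.* Fix $j$. We have

$$u_j(\theta_t)=\gamma u_j(\theta_{t-1})+e_t,\qquad e_t=-\e\,\langle a_j,g_{i_t}(\theta_{t-1})\rangle-(1-\gamma)b_j\quad\text{with }\e:=\eta.\tag{2}$$

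The *increment* $e_t$ is determined by $(i_t,s_{t-1})$ and lies in a finite set $E=E_j$. With $y=u_j(\theta_0)$ and $c_t=-\sum_{h\le t}\gamma^{-h}e_h$, this gives $u_j(\theta_t)=\gamma^t(y-c_t)$.

We predict the sign of $y-c_t$ online. Maintain a bounded open interval $I_t\ni y$, starting from a fixed $I_0\supset u_j(\Theta)$, and predict as if $y$ were its midpoint. If the revealed sign is zero, then $y$ is known and no further mistake is made. Otherwise, let $I_{t+1}$ be the part of $I_t$ on the revealed side of $c_t$.

Let $t_1<t_2<\cdots$ be the times of mistakes with nonzero true sign, and put $d_l=|c_{t_{l+1}}-c_{t_l}|$. At such a time $t$, the point $c_t$ lies in $I_t$, and $I_{t+1}$ is a shorter of the two parts into which it cuts $I_t$. Since $c_{t_l}\notin I_{t_{l+1}}$, we have $d_l\ge|I_{t_{l+1}+1}|>0$. The last interval contains $c_{t_{l+2}}$ and has $c_{t_{l+1}}$ as an endpoint, so $d_{l+1}\le d_l$.

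Fix an integer $N\ge1$. Let $\mathcal T$ be the union of the integer intervals $(t_l,t_{l+1}]$ of length at most $N$. For $t$ in such an interval, define

$$z_t=\gamma^{t+N}d_l=\Big|\sum_{t_l<h\le t_{l+1}}\gamma^{t+N-h}e_h\Big|.$$

The exponents on the right lie in $[1,2N]$, and $0<z_{t'}\le\gamma^{t'-t}z_t$ for $t<t'$ in $\mathcal T$.

Choose $k$ with $\gamma^k\le1/2$ and keep every $k$-th element of $\mathcal T$. This leaves $Q\ge|\mathcal T|/k$ numbers, each at most half of its predecessor, so their $2^Q$ subset sums are distinct. Each subset sum is an integer combination of the numbers $\gamma^he$, $h\in[2N]$, $e\in E$, with coefficients in $[-L,L]$. Hence

$$2^Q\le(2L+1)^{2N|E|}.$$

It follows that at most $4k|E|\log_2(2L+1)$ of the gaps $t_{l+1}-t_l$ lie in $(N/2,N]$. Summing over $N=1,2,4,\dots$ up to $2L$ and over $j$, we obtain $O(\log^2L)$ mistakes in total.

A policy is now specified by a list of $O(\log^2L)$ corrections, each consisting of a time, a hyperplane and a sign. It runs the predictors and treats their corrected outputs as the true signs, answering arbitrarily after an inconsistency. There are at most $(3JL+1)^{O(\log^2L)}$ lists, and the list of actual mistakes reproduces the run. ∎

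### 2.2 Ergodicity: Noise across the kinks

Call the step $T_i$ *regular* at $\theta$ if $\ell_i$ is differentiable at $\theta$.

**Assumption 1 (Noise across kinks).** For every $\theta\in\Theta$ and $j\in[J]$, a finite, possibly empty, sequence of regular steps leads from $\theta$ to a point where two of the losses are differentiable and have different derivatives in direction $a_j$.

In particular, some loss is affine near each point of $\Theta$. By compactness there is $r>0$ such that

$$\text{for every }\theta\in\Theta,\text{ some }\ell_i\text{ is affine on the open ball of radius }r\text{ about }\theta.\tag{3}$$

We call such an index *flat at $\theta$*. Any $r$ satisfying (3) may be used below.

Fix $j$. A feasible word $w$ of length $L$ with increments $e_1,\dots,e_L$ confines $u_j(\theta_L)$ to the interval

$$Y_w=\gamma^Lu_j(\Theta)+\sum_{t=1}^L\gamma^{L-t}e_t.$$

Writing $\pi(w)$ for the probability of its indices, define

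$$M_L^j=\sup_{y\in\mathbb R}\ \sum_{w\text{ feasible of length }L}\pi(w)\,\mathbf 1\{y\in Y_w\}.$$

**Proposition 2.1.** *If Assumption 1 holds and $\eta\le r/(8G)$, then $M_L^j\le Ce^{-cL}$ for all $j$ and $L$.*

Thus a kink is exponentially unlikely to separate two runs that have used the same pieces for a long time. This yields our main theorem.

**Theorem 2.1.** *Suppose that Assumption 1 holds and $\eta\le r/(8G)$. Suppose also that either some loss has the form $\psi(\langle x,\theta\rangle)$, or $\eta<\lambda r^2/(4G^2)$. Then there are $C<\infty$ and $\rho<1$ such that:*

1. *Any two runs started in $\Theta$ and driven by the same indices satisfy $\mathbb E\|\theta_t-\theta_t'\|\le C\rho^t$.*
2. *The chain has a unique stationary distribution $\nu$ on $\mathbb R^d$. For every $\theta_0\in\Theta$, the law of $\theta_t$ is within $C\rho^t$ of $\nu$ in the Wasserstein distance $W_1$.*
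3. *There is a covariance matrix $\Sigma$ such that, for every $\theta_0\in\mathbb R^d$,*

$$\sqrt t\,\Big(\frac1t\sum_{h=1}^t\theta_h-\int\theta\,d\nu\Big)\Rightarrow N(0,\Sigma).$$

**Remark.** The first statement is the geometric moment contraction of [WS04], obtained here for discontinuous updates. The theorem imposes no arithmetic condition on the data or on $\eta$, and $\nu$ need not have a density.

Proposition 2.1 is proved in three steps.

*i)* The sequence $M_L^j$ is submultiplicative, so it suffices to find one $L$ with $M_L^j<1$. By Lemma 2.1, we may fix the policy at a quasi-polynomial cost.

*ii)* At a suitable scale, a small change of the increments turns all the relevant approximate coincidences into exact identities in the field $\mathbb Q(\gamma)$.

*iii)* This field has an absolute value in which $\gamma$ is larger than one. There, sampling noise is amplified, which makes the identities unlikely.

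The use of other absolute values, and the passage from near overlaps to exact ones, come from the study of self-similar measures [Gar62, Hoc14, BV19, Rap22]. The increments in those works are independent. Here they react to the past, so we must also prevent later updates from cancelling earlier noise. Full proofs are in Appendix B.

## 3 Applications

We verify Assumption 1 for two linear models. In both, $X=\max_i\|x_i\|>0$, and $\lambda>0$ is arbitrary. The proofs are in Appendix C.

### 3.1 Support vector machines

Absorb the labels into the features, so that $\ell_i(\theta)=\max\{0,1-\langle x_i,\theta\rangle\}$. The data are *non-separable* if no $\theta$ satisfies $\langle x_i,\theta\rangle>0$ for all $i$.

**Theorem 3.1.** *For every non-separable dataset, the conclusions of Theorem 2.1 hold whenever $0<\eta<1/\lambda$ and $\eta\le1/(8X^2)$.*

Repeated examples, discrete features and exact linear dependencies are all allowed. Appending the example $x=0$ makes any dataset non-separable. Hence, if SGD skips the loss term with some positive probability, the theorem applies to every dataset, including kernel machines on the span of their training points.

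### 3.2 Quantile regression

For $\tau\in(0,1)$, let $\ell_i(\theta)=\max\{\tau(y_i-\langle x_i,\theta\rangle),(\tau-1)(y_i-\langle x_i,\theta\rangle)\}$, and put $\kappa=\min_\theta\max_i|y_i-\langle x_i,\theta\rangle|$.

**Theorem 3.2.** *Suppose that no $\theta$ fits more than $d$ observations exactly, and that each row of the Gram matrix $(\langle x_i,x_j\rangle)$ has at least $d+3$ distinct entries. Then $\kappa>0$, and the conclusions of Theorem 2.1 hold whenever $0<\eta<1/\lambda$ and $\eta\le\kappa/(8X^2)$.*

Both hypotheses hold almost surely when $n\ge d+3$ and the data have a joint density. Unlike [WLCW25], the theorem allows covariates and every level $\tau$. That work treats streaming data without regularization, so neither result contains the other.

## 4 Discussions

**Necessity of a noise condition.** Take $n=d=\lambda=1$ and $\ell_1(\theta)=\max\{0,1-\theta\}$, with $g_1(1)=0$. For every $\eta\in(0,1)$, all runs converge to $1$, while $T_1(1)=\gamma$. Hence there is no stationary distribution.

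Condition (3) alone is also insufficient for the theorem. If $\ell_1=|\theta|$ and $\ell_2=0$, then runs from $\pm\theta_0$ remain mirror images and do not merge, for all but countably many $\theta_0$.

**Extension to mini-batches.** Sampling batches with replacement is an instance of (1) whose losses are the batch averages. Constant batches reproduce the original steps. Therefore all three theorems carry over with the same step-size thresholds.

**Limitations.** The constants $C$ and $\rho$ are not explicit, because the scale used in the proof depends on the arithmetic of $\gamma$. We also need $\lambda>0$ and a linear part that is the same scalar for all updates. This excludes piecewise quadratic losses. It also excludes $\varepsilon$-greedy Q-learning in games, for which a unique stationary distribution is conjectured in [MS26].

## A Technical results

We collect four classical facts.

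**Lemma A.1.** *For every real $\gamma$ there are infinitely many integers $N$ with the following property. Every integer polynomial $P$ of degree at most $N$, with coefficients of modulus at most $e^N$, satisfies $P(\gamma)=0$ or $|P(\gamma)|>e^{-N^3}$.*

*Proof.* For algebraic $\gamma$, Liouville's inequality gives $P(\gamma)=0$ or $|P(\gamma)|\ge e^{-CN}$. For transcendental $\gamma$, use Gelfond's criterion [Gel60]. It provides an absolute constant $C_0$ such that $\gamma$ is algebraic whenever, for every large $N$, some nonzero polynomial of this kind satisfies $|P(\gamma)|\le e^{-C_0N^2}$. ∎

**Lemma A.2.** *For $\gamma\in(0,1)$, the field $\mathbb Q(\gamma)$ has an absolute value $|\cdot|_*$ with $|\gamma|_*>1$.*

*Proof.* If $\gamma$ is algebraic, this follows from the product formula and $|\gamma|<1$. Otherwise, set $|P(\gamma)/Q(\gamma)|_*=2^{\deg P-\deg Q}$ for nonzero polynomials $P,Q$. ∎

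**Lemma A.3 ([Erd45]).** *If at least $A\ge1$ of the real numbers $v_h$ are nonzero, and the $\varepsilon_h$ are independent and uniform on $\{0,1\}$, then $\sum_h\varepsilon_hv_h$ takes each value with probability at most $A^{-1/2}$.*

**Lemma A.4 ([GL78]).** *Let $(\theta_t)$ be a stationary ergodic Markov chain with kernel $\mathsf P$. If $f=\phi-\mathsf P\phi$ for a bounded measurable $\phi$, then $t^{-1/2}\sum_{h\le t}f(\theta_h)$ converges to a centered, possibly degenerate, Gaussian.*

## B Proofs of results in Section 2

### B.1 Steering small sets

A string of $k$ indices *acts rigidly* on $S\subseteq\Theta$ if each of its steps is regular, with a common gradient, at all points of the current image of $S$. It then maps $S$ to a translate of $\gamma^kS$.

**Lemma B.1.** *Under Assumption 1, the following hold for nonempty $S\subseteq\Theta$.*

*(a) If $\operatorname{diam}S<r$, then strings of every length act rigidly on $S$.*

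*(b) There are $\varepsilon_0>0$ and $k_0$, independent of $S$ and $j$, with the following property. If $\operatorname{diam}S<\varepsilon_0$, then there are a string $\omega$ of length less than $k_0$ and indices $i,i'$ such that $\omega i$ and $\omega i'$ act rigidly on $S$ and their last gradients differ in direction $a_j$.*

*Proof.* For (a), repeatedly choose an index that is flat at a point of the current image.

For (b), a piecewise linear convex function is affine near each point where it is differentiable. Hence the strings supplied by Assumption 1 at $\theta$ act rigidly on a neighborhood of $\theta$. For each $j$, take a finite subcover of $\Theta$ and its Lebesgue number. ∎

### B.2 Proof of Proposition 2.1

Fix $j$ and omit it from the notation.

**Reduction to one scale.** Split a feasible word $w$ into an earlier part $w'$ and a later part $w''$. Both are feasible. Each map $y\mapsto\gamma y+e$, $e\in E$, preserves $u_j(\Theta)$. Thus $y\in Y_w$ implies $y\in Y_{w''}$ and $y'\in Y_{w'}$, where $y'$ is the preimage of $y$ under the affine map of $w''$. Summing first over $w'$ gives

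$$M_{L+L'}\le M_LM_{L'}.$$

It therefore suffices to find one $L$ with $M_L<1$.

Take a large $N$ from Lemma A.1, and put

$$L=N^4,\qquad m=\lfloor N/|E|\rfloor,\qquad\beta=1/(|E|^2+1).$$

Fix a policy, a target $y$, and the first $L-m$ indices. Number the remaining steps $1,\dots,m$. Let $W\subseteq[n]^m$ consist of the continuations for which the policy produces a feasible word $w$ with $y\in Y_w$. We will show, uniformly in these choices, that

$$\pi(W)\le\exp(-cm^\beta).\tag{4}$$

Lemma 2.1 then gives $M_L\le\exp(C\log^3N-cN^\beta)<1$ for large $N$.

**Making the coincidences exact.** For $\omega\in W$, define a vector $P_\omega$ of polynomials, indexed by $E$, through

$$P_{\omega,e}(Z)=\sum_{t\le m:\,e_t=e}Z^{m-t}.$$

Let $A$ be the matrix with rows $P_\omega(\gamma)-P_{\omega'}(\gamma)$ for $\omega,\omega'\in W$, and let $\mathbf e=(e)_{e\in E}$. The entries of $A$ have modulus at most $1/(1-\gamma)$. Since all the intervals $Y_w$ contain $y$, we have $\|A\mathbf e\|_\infty\le2R\gamma^L$.

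Each minor of $A$ is the value at $\gamma$ of an integer polynomial of degree at most $N$, with coefficients bounded by $|E|!\,m^{|E|}\le e^N$. Hence every nonzero minor has modulus greater than $e^{-N^3}$. Cramer's rule on a maximal nonsingular submatrix gives a vector in $\ker A$ within distance $Ce^{N^3}\gamma^{N^4}$ of $\mathbf e$. If $A=0$, take $\mathbf e$ itself. For large $N$, this vector has distinct entries.

Since $A$ has entries in $\mathbb Q(\gamma)$, the vectors over that field are dense in $\ker A$. We obtain an injective map $\varphi:E\to\mathbb Q(\gamma)$ such that

$$\sum_{t=1}^m\gamma^{m-t}\varphi(e_t)\quad\text{has the same value for all }\omega\in W.\tag{5}$$

Fix an absolute value with $\Lambda:=|\gamma|_*>1$. We have no control on the numbers $|\varphi(e)|_*$, so all estimates below will be uniform in $\varphi$.

**Menus.** Call a step feasible if the word produced by the policy up to that step is feasible. This is decided by the earlier indices. The *menu* of a feasible step $t$ is the set of values that $\varphi(e_t)$ takes as $i_t$ ranges over $[n]$. Its *width* is its diameter in $|\cdot|_*$.

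Just before a feasible step, the set $S$ of iterates compatible with the history has diameter at most $2R\gamma^{L-m}$. This is less than $\min\{\varepsilon_0,r/2\}$ for large $N$. We record three facts.

- **(F1)** The menus of two consecutive feasible steps intersect. Indeed, in a run realizing both steps, an index flat at the first iterate keeps its gradient at the second, since $3\eta G<r$.
- **(F2)** From any feasible step, some choice of the next $k_0$ indices produces, among these $k_0$ steps, an infeasible step or one of positive width. This follows from Lemma B.1(b) and the injectivity of $\varphi$.
- **(F3)** At a feasible step, for any $i,i'$ and $k$, there is a string $\omega$ of length $k$ such that the continuations $i\omega$ and $i'\omega$, if both remain feasible, have the same last $k$ increments. To see this, apply Lemma B.1(a) to $T_i(S)\cup T_{i'}(S)$, whose diameter is at most $r/2+2\eta G<r$.

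**Selecting a width.** Let $\delta_1>\dots>\delta_q$ be the positive distances between elements of $\varphi(E)$, so that $q\le|E|^2$. Let $N_a$ count the steps of width $\delta_a$.

Apply (F2) to consecutive blocks of length $k_0$. In each block, the event it describes has conditional probability at least $p^{k_0}$. Comparison with a binomial variable shows that the strings in $W$ with $\sum_aN_a<cm$ have total probability at most $e^{-c'm}$.

For large $m$, every other string in $W$ has a least index $a$ with $N_a>m^{a\beta}$. Let $W_a$ be the set of these strings. They have at most $qm^{(a-1)\beta}$ steps of width greater than $\delta_a$.

Join two elements of $\varphi(E)$ if their distance is at most $\delta_a$, and choose a representative of each connected component. Write

$$\varphi(e_t)=v_t+x_t,\qquad|x_t|_*\le|E|\delta_a,$$

where $v_t$ is the representative. By (F1), $v_{t+1}=v_t$ whenever both steps have width at most $\delta_a$. Consequently, the strings in $W_a$ produce at most

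$$\exp\big(Cm^{(a-1)\beta}\log m\big)\tag{6}$$

sequences $(v_t)$. Fix one of them. By (5), all corresponding strings satisfy $\sum_t\gamma^{m-t}x_t=\zeta$ for one fixed $\zeta\in\mathbb Q(\gamma)$.

**Amplifying the noise.** Define the adapted process

$$z_0=-\gamma^{-m}\zeta,\qquad z_t=\gamma z_{t-1}+x_t.$$

The strings under consideration have $z_m=0$. For them, and for all $t\le m$,

$$|z_t|_*=\Big|\sum_{h>t}\gamma^{t-h}x_h\Big|_*\le B\delta_a,\qquad B:=\frac{|E|}{\Lambda-1}.\tag{7}$$

Choose $k$ with $\Lambda^k>2B$. This choice does not depend on $N$ or $\varphi$.

Consider a feasible step $t\le m-k$ of width $\delta_a$, and take indices $i,i'$ realizing that width. Their menu entries have the same representative, so the two values of $x_t$ are at distance $\delta_a$. Continue both by the string from (F3). If both continuations remain feasible, their values of $z_{t+k}$ are at distance $\Lambda^k\delta_a>2B\delta_a$. Hence at least one continuation becomes infeasible or violates (7). This has conditional probability at least $p^{k+1}$.

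Start a trial of length $k+1$ at the first step of width $\delta_a$, and start each further trial at the first such step after the previous trial ends. These starting times are determined by the past. Every string under consideration survives at least $m^{a\beta}/(k+1)-1$ complete trials. Their total probability is therefore at most $\exp(-cm^{a\beta})$.

Combining this with (6) gives

$$\pi(W)\le e^{-c'm}+\sum_{a=1}^q\exp\big(Cm^{(a-1)\beta}\log m-cm^{a\beta}\big).$$

For large $m$, this proves (4). ∎

### B.3 Proof of Theorem 2.1

We first show that all runs can be brought together away from the kinks.

**Lemma B.2.** *Under the hypotheses of Theorem 2.1, for every $L$ there is a nonempty string $\omega^*$ with the following property. All runs started in $T_{\omega^*}(\Theta)$ and driven by common indices have the same sign vectors at times $0,\dots,L-1$.*

*Proof.* Let $\mathcal Z$ be the finite union of the hyperplanes

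$$\Big\{\theta:u_j(\theta)=-\sum_{h=1}^t\gamma^{-h}e_h\Big\},\qquad j\in[J],\quad0\le t<L,\quad e_h\in E_j.$$

By (2) and induction on time, it suffices to map $\Theta$ into a ball disjoint from $\mathcal Z$.

Let $F$ consist of the points of $\Theta$ each of whose neighborhoods contains $T_\omega(\Theta)$ for some nonempty $\omega$. Regular steps preserve $F$, because they are continuous at the point concerned. We must show that $F\not\subseteq\mathcal Z$.

*The set $F$ is nonempty.* Monotonicity of subgradients gives

$$\|T_i\theta-T_i\theta'\|^2\le\gamma^2\|\theta-\theta'\|^2+4\eta^2G^2.$$

So long strings map $\Theta$ to sets of diameter at most $2G\sqrt{\eta/\lambda}+o(1)$. This is less than $r$ if $\eta<\lambda r^2/(4G^2)$.

If instead $\ell_i=\psi(\langle x,\cdot\rangle)$, repeat the index $i$. The component of $\theta-\theta'$ orthogonal to $x$ is multiplied by $\gamma$ at each step. By monotonicity, the modulus $\Delta$ of the parallel component becomes at most $\max\{\gamma\Delta,2\eta G\}$. Again the diameter eventually falls below $r$.

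In either case, Lemma B.1(a) then makes the diameter arbitrarily small. Compactness gives $F\ne\emptyset$.

*The set $F$ contains large cubes.* Let $S\subseteq F$ be finite and nonempty with diameter less than $r$, and fix $j$. Shrink it rigidly until its diameter is less than $\min\{\varepsilon_0,r/2\}$. Then apply both strings from Lemma B.1(b) and take the union of the images. The result is a subset of $F$ of the form

$$\gamma^kS+x+\{0,v\},\qquad\langle a_j,v\rangle\ne0,\quad\|v\|\le2\eta G,$$

and its diameter is again less than $r$.

Starting from a single point, do this $A$ times for each $j$. Then $F$ contains all points $x+\sum_h\varepsilon_hv_h$ with $\varepsilon_h\in\{0,1\}$, where for each $j$ at least $A$ of the numbers $\langle a_j,v_h\rangle$ are nonzero. By Lemma A.3, a random such point lies on a given hyperplane of $\mathcal Z$ with probability at most $A^{-1/2}$. For large $A$, one of them avoids $\mathcal Z$. ∎

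**Merging.** Suppose two runs in $\Theta$ with common indices first have different sign vectors at time $t\ge1$. Then their common word $w$ satisfies $0\in Y_w$ for some $j$. This event has probability at most

$$\alpha_t:=\sum_jM_t^j\le Ce^{-ct}.$$

Choose $L$ with $\sum_{t\ge L}\alpha_t\le1/2$. Let $\omega^*$ be the string from Lemma B.2, and let $K$ be its length.

Divide the joint evolution into attempts. An attempt fails after $K$ steps if its first $K$ indices are not $\omega^*$. Otherwise it fails at the first subsequent time, if any, at which the two sign vectors differ. A new attempt starts at each failure.

Conditionally on the past, an attempt fails with probability at most $1-p^K/2$. For $t\ge1$, it fails after exactly $K+t$ steps with probability at most $\alpha_t$. Its duration $D$ therefore satisfies

$$\mathbb E\big[e^{\varepsilon D};\,D<\infty\mid\text{past}\big]\le1-\frac{p^K}2+(e^{\varepsilon K}-1)+\sum_{t\ge1}\alpha_t\big(e^{\varepsilon(K+t)}-1\big).$$

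For small $\varepsilon>0$, the right side is a constant less than one. Summing over the number of failures shows that the starting time $\tau$ of the attempt that never fails satisfies $\mathbb Ee^{\varepsilon\tau}\le C$.

After time $\tau+K$, the difference of the runs is multiplied by $\gamma$ at every step. Hence

$$\mathbb E\|\theta_t-\theta_t'\|\le2R\big(\mathbb P(\tau+K>t/2)+\gamma^{t/2}\big)\le C\rho^t.$$

This proves the first statement.

**Stationarity.** Let $\mu_t$ be the law of $\theta_t$ for $\theta_0\in\Theta$. Starting a second run from $\mu_h$ gives $W_1(\mu_t,\mu_{t+h})\le C\rho^t$. Thus $\mu_t$ converges at this rate to a law $\nu$, which does not depend on $\theta_0$.

The updates are discontinuous, so stationarity of $\nu$ needs an argument. Let $t\ge L$, and let $w$ be the word of the last $L$ steps. If $|u_j(\theta_t)|<R\gamma^L$, then $Y_w$, which has length $2R\gamma^L$, contains one of the points $\pm R\gamma^L$. This has probability at most $2M_L^j$. Letting $t\to\infty$ and then $L\to\infty$, the portmanteau theorem gives $\nu\{u_j=0\}=0$.

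Each $T_i$ is therefore continuous $\nu$-almost everywhere. Passing to the limit in $\mu_{t+1}=\sum_i\pi_i\,\mu_t\circ T_i^{-1}$ shows that $\nu$ is stationary. Every stationary law is supported on $\Theta$, since all runs enter $\Theta$ and remain there. By the first statement, it equals $\nu$.

**Central limit theorem.** Let $f$ be affine with $\int f\,d\nu=0$, and let $\mathsf P$ be the kernel of the chain. The second statement gives $\sup_\Theta|\mathsf P^tf|\le C_f\rho^t$. Hence $\phi=\sum_{t\ge0}\mathsf P^tf$ is bounded on $\Theta$ and satisfies $f=\phi-\mathsf P\phi$.

The stationary chain is ergodic because $\nu$ is unique. Lemma A.4 and the Cramér–Wold device prove the third statement for this chain. Any other run enters $\Theta$ in bounded time. When coupled to a stationary run, it satisfies $\sum_t\mathbb E\|\theta_t-\theta_t'\|<\infty$, so it has the same limit. ∎

## C Proofs of results in Section 3

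In both models we may take $G=X$, and every loss has the form $\psi(\langle x,\theta\rangle)$. The kink normals are proportional to the nonzero $x_j$. It remains to identify $r$ and to verify Assumption 1.

### C.1 Proof of Theorem 3.1

At every $\theta$, some example has $\langle x_i,\theta\rangle\le0$. Hence (3) holds with $r=1/X$. By Gordan's theorem, non-separability also gives a probability vector $w$ with $\sum_iw_ix_i=0$.

Fix $\theta\in\Theta$ and $x_j\ne0$, and let $O$ be the set of points reachable from $\theta$ by regular steps. Suppose that Assumption 1 fails for this pair. Then at each point of $O$, all differentiable losses have the same derivative in direction $x_j$. A flat index keeps its gradient after one step, so this derivative is a constant $-g$ throughout $O$.

Let $I_1$ contain the indices whose losses are differentiable somewhere in $O$, and let $I_0=[n]\setminus I_1$. For $k\in I_0$ we have $\langle x_k,\cdot\rangle=1$ on $O$. A regular step with any $i\in I_1$ preserves this equality, which forces $\langle x_i,x_k\rangle=\lambda$. Put

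$$v=\sum_{i\in I_1}w_ix_i=-\sum_{k\in I_0}w_kx_k.$$

Then $-\|v\|^2=\lambda\,w(I_0)\,w(I_1)\ge0$, so $v=0$. If some $k$ belonged to $I_0$, we would have both $\lambda w(I_1)=\langle v,x_k\rangle=0$ and $w(I_0)=-\langle v,\theta\rangle=0$. This is impossible, so $I_1=[n]$.

If $g\ne0$, it follows that $\langle x_i,x_j\rangle=g$ for all $i$, which contradicts $\sum_iw_ix_i=0$.

If $g=0$, then $\langle x_j,\theta_t\rangle=\gamma^t\langle x_j,\theta\rangle$ along an infinite sequence of flat indices. Eventually this is less than one. At that point $\ell_j$ has derivative $-\|x_j\|^2\ne0$ in direction $x_j$, which is again a contradiction. ∎

### C.2 Proof of Theorem 3.2

Since $n\ge d+3$, the system $\langle x_i,\theta\rangle=y_i$, $i\in[n]$, has no solution. Thus $\kappa>0$, and (3) holds with $r=\kappa/X$.

Fix $\theta$ and $j$. At most $d$ losses are non-differentiable at $\theta$. Among the others, $\langle x_i,x_j\rangle$ takes at least three values. The derivative of such a loss in direction $x_j$ is either $-\tau\langle x_i,x_j\rangle$ or $(1-\tau)\langle x_i,x_j\rangle$. If all these derivatives were equal, then $\langle x_i,x_j\rangle$ would take at most two values. Hence Assumption 1 holds with the empty sequence of steps. ∎
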